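\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{A.}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Boolean Logic as an Annealing mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Boolean optimizer accumulates a noisy signal for each binary weight, flips the weight at a threshold, and resets the accumulator. Its existing analysis treats a relaxed model and leaves an error floor. We analyse the discrete algorithm itself. With unbiased signals quantized to one bit, we prove that it converges to the \emph{global} minimum of an \emph{arbitrary} loss on the hypercube, provided that its accumulators forget fast enough. The condition is sharp. The forgetting rate divided by the learning rate must be at least $3+2\sqrt2$ times the largest Boolean variation of the loss, and below this value the error can be linear in the dimension. We also show that, with periodically cleared accumulators, the optimizer samples the Gibbs distribution in time polynomial in the dimension and in the relaxation time of Glauber dynamics, at any fixed temperature.
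\end{abstract}

\section{Introduction}

Binary neural networks store one bit per weight and replace multiplications by logic gates, which suits devices with little memory or energy. They are usually trained through real latent weights \citep{bc}. Bop \citep{bop} and Boolean Logic \citep{nguyen,bold} discard the latent weights and decide directly which bits to flip. The problem they address is
\begin{equation}\label{eq:problem}
f_*=\min_{w\in\Q}f(w),\qquad \Q=\{\pm1\}^d,\qquad f(w)=\PE_{(x,y)}[\ell(\mathrm{NN}(x,w),y)],
\end{equation}
for a network $\mathrm{NN}$ and a loss $\ell$. We allow $f$ to be any real function on $\Q$.

General guarantees for quantized training stop at an error floor \citep{li}. The same work shows that the stationary law of stochastic rounding does not concentrate on minimizers as the learning rate decreases. Exact results are known in special models, such as a planted two-layer network with Gaussian inputs \citep{jeong}, or wide networks with rounded activations and real weights \citep{eamaz}. \citet{tran} analyses greedy single flips with exact loss differences. The closest work is that of \citet{leconte}, also presented in \citet{bold}. It models the Boolean optimizer as error feedback, with stochastic flips and a contraction condition that forces a flip at each iteration. It bounds the mean squared gradient of a smooth loss, up to a floor proportional to $d$. Whether the discrete algorithm can solve \eqref{eq:problem} was left open.

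Algorithm~\ref{alg} is that discrete algorithm, with the unit threshold used by \citet{leconte} and \citet{bold}.

\begin{algorithm}[ht]
\caption{Boolean optimizer}\label{alg}
\KwIn{$w_0\in\Q$, $m_0=0$, learning rate $\eta$, rule for $\beta_t\in[0,1]$}
\For{$t=0,1,\dots$}{
Receive a signal $q_t\in\mathbb R^d$ computed at $w_t$\;
$\tilde m_{t+1}\gets\beta_tm_t+\eta q_t$\;
\ForEach{$i\in[d]$}{
\lIf{$w_{t,i}\,\tilde m_{t+1,i}\ge1$}{$w_{t+1,i}\gets-w_{t,i}$, \ $m_{t+1,i}\gets0$}
\lElse{$w_{t+1,i}\gets w_{t,i}$, \ $m_{t+1,i}\gets\tilde m_{t+1,i}$}
}}
\end{algorithm}

We say that $i$ \emph{flips at time $t$} if $w_{t,i}\ne w_{t-1,i}$. Let $C_t$ count the weights that do not flip at time $t$, with $C_0=d$. We consider three rules:
\begin{itemize}
\item \emph{constant}: $\beta_t=\beta$;
\item \emph{plastic}: $\beta_t=\min(\beta,C_t/d)$;
\item \emph{periodic}: $\beta_t=0$ if $t$ is a multiple of $N$, and $\beta_t=1$ otherwise.
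\end{itemize}
For $\beta=1$, the constant rule is the accumulation modelled by error feedback, and the plastic rule is that of Algorithm~1 in \citet{leconte}, with all weights treated as one layer.

We show that forgetting decides the outcome. With $\beta=1$ and Gaussian noise, the weights freeze at a local minimizer, which can be any of them (Proposition~\ref{prop:freeze}). If $(1-\beta)/\eta\ge(3+2\sqrt2)G$, where $G$ bounds the Boolean variations, the weights concentrate on the global minimizers as $\eta\to0$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}). The constant cannot be lowered (Theorem~\ref{thm:sharp}). The periodic rule admits a non-asymptotic bound for the last iterate (Theorem~\ref{thm:poly}).

The proofs draw on several classical ideas. The decomposition into excursions and the change of measure follow \citet{fw}, whose theory was applied to real-valued SGD by \citet{azizian}. The critical depth comes from simulated annealing \citep{hajek}. That parabolic barriers satisfy detailed balance is familiar from the rate theory of \citet{marcus}, and the likelihood ratio used for the periodic rule is that of \citet{wald}. Annealers and samplers have been designed for noisy energies \citep{gm,cd}, and integrate-and-fire neurons have been used as approximate samplers \citep{petrovici}. The difficulty here is that there is no acceptance step: all $d$ accumulators run at once, and they carry signals computed before other weights flipped.

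\section{Energy Abstraction of the Boolean optimizer}

Let $w^S$ be $w$ with the coordinates in $S$ flipped, and write $w^i=w^{\{i\}}$. The Boolean variation and the gain of a flip are
\[
\partial_if(w)=w_i\,\frac{f(w)-f(w^i)}2,\qquad \mu_i(w)=w_i\,\partial_if(w).
\]
The vector $\nabla f=(\partial_if)_i$ is the gradient of the multilinear extension of $f$. Let $\xi_t=q_t-\nabla f(w_t)$ be the noise, whose size $\sigma$ is specified in A.\ref{as:noise} below. For the constant and plastic rules with $\beta<1$, set
\[
a=1-\beta,\qquad \lambda=\frac a\eta,\qquad \tau=\frac{\eta\sigma^2}2,\qquad\text{so that } a\sigma^2=2\lambda\tau .
\]
We rescale the accumulators as $z_{t,i}=\lambda w_{t,i}m_{t,i}$ and $\tilde z_{t+1,i}=\lambda w_{t,i}\tilde m_{t+1,i}$. Then
\begin{equation}\label{eq:z}
\tilde z_{t+1,i}=\beta_tz_{t,i}+a\big(\mu_i(w_t)+w_{t,i}\xi_{t,i}\big),
\end{equation}
and $i$ flips at time $t$ exactly when $\tilde z_{t,i}\ge\lambda$. We always have $z_{t,i}<\lambda$, and $z_{t,i}\le0$ if $i$ flips at time $t$.

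While the weights rest at $u$, the variable $z_{t,i}$ fluctuates around $\mu_i(u)$ with variance about $\lambda\tau$. This suggests that $i$ flips at a rate of about $e^{-c(\mu_i(u))/\tau}$, where
\[
c(x)=\frac{(\lambda-x)^2}{2\lambda}.
\]
We have $c(-x)-c(x)=2x$ and $\mu_i(u^i)=-\mu_i(u)$. Hence the \emph{edge energy}
\begin{equation}\label{eq:E}
E(u,u^i)=f(u)+c(\mu_i(u))
\end{equation}
is symmetric: $E(u,u^i)=E(u^i,u)$. This is detailed balance for $f$ at temperature $\tau$.

The symmetry concerns isolated flips only. Several accumulators can also approach the threshold together and fire in a burst. If $|\mu_i|\le G<\lambda$, each further flip in a burst may cost as little as $c(G)$ and raise the loss by as much as $2G$. The threshold of this paper is the point where these two quantities agree:
\begin{equation}\label{eq:threshold}
c(G)\ge2G\iff(\lambda-G)^2\ge4\lambda G\iff\lambda\ge(3+2\sqrt2)G .
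\end{equation}

For $u\ne v$, let $\Phi(u,v)$ be the minimum, over hypercube paths from $u$ to $v$, of the largest edge energy on the path. Note that $\Phi(u,v)\ge\max(f(u),f(v))$. For non-constant $f$, the \emph{depth} and the \emph{gap} are
\[
H=\max_{u:f(u)>f_*}\ \min_{v:f(v)=f_*}\big(\Phi(u,v)-f(u)\big),\qquad
\Delta=\min_{u:f(u)>f_*}\big(f(u)-f_*\big).
\]

\section{Non-convex analysis}

We now prove that this picture is correct exactly when \eqref{eq:threshold} holds.

\subsection{Preliminaries}

Let $\F_t$ be the history before the signal of iteration $t$ is drawn.

\begin{assumption}\label{as:G}
Bounded Variations: $|\partial_if(w)|\le G$ for all $w\in\Q$ and $i\in[d]$.
\end{assumption}

\begin{assumption}\label{as:votes}
One-Bit Votes: A stochastic signal $g_t$ satisfies $\PE[g_t\mid\F_t]=\nabla f(w_t)$ and $\PE[\|g_t\|^2\mid\F_t]\le B^2$. The optimizer receives $q_{t,i}=\sigma\sign(g_{t,i}+\sigma U_{t,i})$, where the $U_{t,i}$ are fresh independent uniform variables on $[-1,1]$.
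\end{assumption}

\begin{assumption}\label{as:noise}
Nearly Gaussian Noise: The function $\Lambda_t(h)=\sigma^2\log\PE[e^{\langle h,\xi_t\rangle/\sigma^2}\mid\F_t]$ satisfies $|\Lambda_t(h)-\|h\|^2/2|\le\eps$ whenever $\|h\|_\infty\le5\lambda$.
\end{assumption}

The quantizer in A.\ref{as:votes} is a stochastic sign \citep[see, e.g.,][]{sr}. Independent $\mathcal N(0,\sigma^2I)$ noise satisfies A.\ref{as:noise} with $\eps=0$. By Lemma~\ref{lem:votes}, A.\ref{as:votes} implies A.\ref{as:noise} with any prescribed $\eps>0$ once $\sigma$ is large. The mini-batch noise in $g_t$ may thus be correlated across coordinates and depend on the history.

\begin{theorem}[Global convergence]\label{thm:main}
Let $f$ be non-constant and satisfy A.\ref{as:G}. Fix $\lambda\ge(3+2\sqrt2)G$ and run Algorithm~\ref{alg} with $\beta=1-\lambda\eta$, under the constant or the plastic rule. For every $\delta>0$ there are $\eps_0(d,G,\lambda,\delta)>0$ and $\eta_0(d,G,\lambda,\delta,\sigma)>0$ with the following property. If A.\ref{as:noise} holds with $\eps\le\eps_0$ and if $\eta\le\eta_0$, then for all $w_0,v\in\Q$ and $T\ge1$,
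\begin{align}
\frac1T\sum_{t=0}^{T-1}\PP(w_t=v)&\le e^{\delta/\tau}\Big(e^{-(f(v)-f_*)/\tau}+\frac{e^{H/\tau}}T\Big),\label{eq:upper}\\
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\PP(w_t=v)&\ge e^{-\delta/\tau}\,e^{-(f(v)-f_*)/\tau}.\label{eq:lower}
\end{align}
The exponent $H$ is exact: if $\eps_0$ and $\eta_0$ may also depend on $f$, there is a $w_0$ from which a global minimizer is visited before time $e^{(H-\delta)/\tau}$ with probability at most $\delta$.
\end{theorem}

\begin{corollary}[No error floor]\label{cor:rate}
Take $f$, $\lambda$ and the rule as in Theorem~\ref{thm:main}, and let $\alpha<\Delta/(H+\Delta)$. Assume A.\ref{as:votes} with $\sigma$ large enough, independently of $T$. With $\eta=2(H+\Delta)/(\sigma^2\log T)$, for all large $T$,
\[
\frac1T\sum_{t=0}^{T-1}\PE f(w_t)-f_*\le T^{-\alpha}.
\]
\end{corollary}

\begin{theorem}[The threshold is sharp]\label{thm:sharp}
Let $0<\lambda<(3+2\sqrt2)G$. There is $c_1>0$ such that, for every large $d$, some $f$ satisfying A.\ref{as:G} has a point $\bar w$ with $f(\bar w)\ge f_*+c_1d$ and the following property. Under the constant rule with $\beta=1-\lambda\eta$, and A.\ref{as:noise} with $\eps$ small enough, every initial point gives
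\[
\lim_{\eta\to0}\ \liminf_{T\to\infty}\ \frac1T\sum_{t=0}^{T-1}\PP(w_t=\bar w)=1 .
\]
\end{theorem}

For the next result, let $\pi\propto e^{-\gamma f}$ with $\gamma>0$. Glauber dynamics is the continuous-time chain that jumps from $u$ to $u^i$ at rate $\pi(u^i)/(\pi(u)+\pi(u^i))$. Let $R\ge1$ bound the inverse of its spectral gap. Comparison with the uniform measure shows that $R=e^{2\gamma Gd}$ is always allowed.

\begin{theorem}[Non-asymptotic bound]\label{thm:poly}
Assume A.\ref{as:G} and A.\ref{as:votes}, with $\|g_t\|\le B$ almost surely, and let $0<\delta\le1/3$. There are $\sigma,\eta,N,T$, depending only on $(d,G,B,\gamma,R,\delta)$, such that
\[
N\le T\le\big(dR(1+\gamma B)e^{\gamma G}/\delta\big)^C
\]
for a universal constant $C$, and such that under the periodic rule
\[
\|\mathrm{Law}(w_T)-\pi\|_{\mathrm{TV}}\le3\delta,\qquad \PE f(w_T)-f_*\le\frac{d\log2}\gamma+6Gd\delta .
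\]
Up to a common scale, the accumulators are integers in $[-N,N]$.
\end{theorem}

\begin{proposition}[Freezing at $\beta=1$]\label{prop:freeze}
Take $\beta=1$ in the constant or the plastic rule, any $\eta>0$, and independent $\mathcal N(0,\sigma^2I)$ noise. Suppose that no $\partial_if(w)$ vanishes. Then $w_t$ is almost surely eventually constant, and its limit is a local minimizer for single flips. Every local minimizer is the limit with positive probability.
\end{proposition}

\begin{remark}
A signal as in A.\ref{as:votes} exists for every Boolean network with a loss in $[0,1]$. Draw an example and a uniform index $i$, and compute the $i$th variation of that example's loss by two forward passes. Put $d$ times this value in coordinate $i$, and zero elsewhere. This gives $G=1/2$ and $B=d/2$. Signals backpropagated through threshold activations are biased in general. As in \citet{leconte}, such signals are not covered.
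\end{remark}

\begin{remark}\label{rem:gradient}
Ordinary gradients are covered when $f$ is a polynomial of degree at most two in each coordinate, for example a deep linear network with the square loss. With $\nabla f$ the ordinary gradient, \eqref{eq:upper} holds with $\delta+2^dG^2/\lambda$ in place of $\delta$, and with $H$ computed from the edge energies $f(u)+\lambda/2-\mu_i(u)$. There is again no floor once also $\lambda>2^dG^2/\Delta$. The proof is in Section~\ref{sec:main}.
\end{remark}

\begin{remark}
Bop is the constant rule without the reset, and $\lambda$ is its threshold. Theorems~\ref{thm:main} and~\ref{thm:sharp} hold for Bop with the same proofs. They use the reset only through the inequality $z_{t,i}\le0$ after a flip and the bound \eqref{eq:norm}, and Bop satisfies both.
\end{remark}

Our first lemma shows that one-bit quantization gives the noise the same shape at every point.

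\begin{lemma}\label{lem:votes}
A.\ref{as:votes} implies A.\ref{as:noise} with $\eps=O(1/\sigma)$ as $\sigma\to\infty$. The constant depends only on $d$, $B$ and $\lambda$.
\end{lemma}

\begin{proof}
We condition on $\F_t$ and drop $t$. Let $\bar g_i$ be $g_i$ clipped to $[-\sigma,\sigma]$, so that $|\bar g_i-g_i|\le g_i^2/\sigma$. Given $g$, the votes are independent with means $\bar g_i$. Hence
\[
\PE[e^{\langle h,q\rangle/\sigma^2}\mid g]=\prod_i\cosh(h_i/\sigma)\,\prod_i(1+x_i),\qquad x_i=\frac{\bar g_i}\sigma\tanh\frac{h_i}\sigma .
\]
Since $|x_i|\le1$, we have $|\prod_i(1+x_i)-1-\sum_ix_i|\le2^d\|x\|^2$. Moreover $\PE\|x\|^2=O(\sigma^{-4})$ and $\PE x_i=h_i\partial_if(w)/\sigma^2+O(\sigma^{-3})$. Taking the expectation and then the logarithm gives
\[
\sigma^2\log\PE e^{\langle h,q\rangle/\sigma^2}=\|h\|^2/2+\langle h,\nabla f(w)\rangle+O(1/\sigma).\qedhere
\]
\end{proof}

\paragraph{Conventions.}
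In the next four lemmas we assume A.\ref{as:G}, A.\ref{as:noise} and only $\lambda\ge4G$. The rule is constant or plastic, with $\beta=1-\lambda\eta$. Then $c$ decreases on $[-G,G]$, $c(G)\ge G$ and $c(0)\ge2G$. We take a tolerance $0<\rho\le\lambda/100$ and set
\[
n=\lceil a^{-1}\log(10\lambda/\rho)\rceil,\qquad\text{so that }10\lambda\beta^n\le\rho .
\]
We always choose first $\rho$, then $\eps$, then $\eta$ small enough. Only the last choice may depend on $\sigma$. The symbol $o(1)$ denotes a deterministic quantity, independent of $f$ and $T$, which these choices make arbitrarily small. We write
\[
X\preceq Y\quad\text{for}\quad X\le e^{o(1)/\tau}\,Y .
\]
This relation absorbs constants and factors polynomial in $1/\tau$, such as $n$. It can be chained any number of times that is bounded in terms of $d$.

Put $b_{l,t}=\prod_{j=l+1}^{t-1}\beta_j\le\beta^{t-1-l}$. If $i$ does not flip strictly between $s$ and $t$, then \eqref{eq:z} gives
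\begin{equation}\label{eq:unroll}
\tilde z_{t,i}=b_{s-1,t}\,z_{s,i}+a\sum_{l=s}^{t-1}b_{l,t}\,\mu_i(w_l)+a\sum_{l=s}^{t-1}b_{l,t}\,w_{s,i}\,\xi_{l,i}.
\end{equation}
A \emph{block} is a time interval $[t_0,t_0+3n]$. A \emph{control} is a deterministic sequence $h=(h_l)_{t_0\le l<t_0+3n}$ with $\|h_l\|_\infty\le4\lambda$. Define
\[
I(h)=\frac a2\sum_l\|h_l\|^2,\qquad D(h)=\max_{t_0\le s<t\le t_0+3n}\Big\|a\sum_{l=s}^{t-1}(\xi_l-h_l)\Big\|_\infty .
\]
The weights $b_{l,t}$ lie in $[0,1]$ and are nondecreasing in $l$. By Abel summation, $\|a\sum_{l=s}^{t-1}b_{l,t}(\xi_l-h_l)\|_\infty\le D(h)$ within the block. Unrolling $\lambda m_{t,i}$ back to its last reset, or to $t_0$, gives
\begin{equation}\label{eq:norm}
\|z_t\|_\infty\le\beta^{t-t_0}\|z_{t_0}\|_\infty+G+\max_l\|h_l\|_\infty+D(h).
\end{equation}

\begin{lemma}\label{lem:noise}
Conditionally on $\F_{t_0}$, both $\PP(D(0)>\rho)$ and $\PE[D(0);D(0)>\rho]$ tend to $0$ as $\eta\to0$, uniformly in the history. For every control $h$,
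\[
\PP(D(h)\le\rho)\succeq e^{-I(h)/(2\lambda\tau)}.
\]
\end{lemma}

\begin{proof}
Let $\PP^h$ have density $Z=\exp\big(\sigma^{-2}\sum_l(\langle h_l,\xi_l\rangle-\Lambda_l(h_l))\big)$ with respect to $\PP$. Let $(k_l)_{l\ge t_0}$ be deterministic, with at most $n_0$ nonzero terms and with $\|h_l+k_l\|_\infty\le5\lambda$. By A.\ref{as:noise},
\[
\sigma^2\log\PE^h[e^{\langle k_l,\xi_l-h_l\rangle/\sigma^2}\mid\F_l]=\Lambda_l(h_l+k_l)-\Lambda_l(h_l)-\langle k_l,h_l\rangle\le\|k_l\|^2/2+2\eps,
\]
and the left side is zero when $k_l=0$. Markov's inequality and $a\sigma^2=2\lambda\tau$ yield
\begin{equation}\label{eq:chernoff}
\PP^h\Big(a\sum_l\langle k_l,\xi_l-h_l\rangle\ge y\Big)\le\exp\Big(-\frac{y-I(k)-2\eps an_0}{2\lambda\tau}\Big).
\end{equation}

Write $\zeta=3an$, which tends to $3\log(10\lambda/\rho)$ as $\eta\to0$, and put $\theta=\rho/\zeta$. Take $k_l=\pm\theta e_i$ on $[s,t)$ and zero elsewhere. Then $I(k)\le\theta\rho/2$, and $2\eps\zeta\le\theta\rho/4$ for small $\eps$. A union bound gives
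\[
\PP^h(D(h)\ge x)\le18dn^2e^{-\theta x/(8\lambda\tau)}\qquad(x\ge\rho).
\]
The case $h=0$ proves the first claim.

Next take $k=\theta'h$ with $\theta'=\sqrt{\eps+\tau}$, and $y=\theta'^2I(h)+2\eps\zeta+4\lambda\tau$. The bound \eqref{eq:chernoff} is then $e^{-2}$. So with $\PP^h$-probability at least $1/2$ we have both $D(h)\le\rho$ and
\[
a\sum_l\langle h_l,\xi_l-h_l\rangle\le\theta'\big(I(h)+2\zeta+4\lambda\big)=o(1).
\]
On this event $2\lambda\tau\log Z\le I(h)+o(1)$. Changing the measure back proves the second claim.
\end{proof}

Call a time $t$ \emph{calm} if no weight flips at $t$ and $\|z_t-\mu(w_t)\|_\infty\le2\rho$. We will use the following criterion.
\begin{itemize}
\item[(C)] Suppose that $\|z_{t_0}\|_\infty\le7\lambda$ and $D(h)\le\rho$, and that on $[t_0+2n,t_0+3n]$ no weight flips and $h$ vanishes. Then $t_0+3n$ is calm.
\end{itemize}
Indeed, \eqref{eq:norm} gives $\|z_{t_0+2n}\|_\infty\le9\lambda$. From that time on $\beta_l=\beta$, so by \eqref{eq:unroll} the final distance to $\mu$ is at most $10\lambda\beta^n+\rho\le2\rho$.

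A \emph{checkpoint} is a calm multiple of $3n$. An \emph{excursion} runs from one checkpoint to the next.

\begin{lemma}\label{lem:return}
Start at time $0$ or at a checkpoint, and condition on the history. The number $\kappa$ of blocks until the next checkpoint satisfies $\PP(\kappa>k)\le2^{1-k}$. In particular $\PE\kappa\le3$.
\end{lemma}

\begin{proof}
Let $V_t=\lambda+\|z_t\|_\infty$. Since $V_t\ge\lambda$, and $V_t\le2\lambda$ at the start, it suffices to show that for every block
\begin{equation}\label{eq:drift}
\PE[V_{t_0+3n};\ t_0+3n\text{ is not calm}\mid\F_{t_0}]\le V_{t_0}/2 .
\end{equation}
If $\|z_{t_0}\|_\infty>7\lambda$, then \eqref{eq:norm} and Lemma~\ref{lem:noise} bound the left side by $3\lambda+\|z_{t_0}\|_\infty/10\le V_{t_0}/2$.

Now let $\|z_{t_0}\|_\infty\le7\lambda$, and suppose that $D(0)\le\rho$. For $t\in[t_0+n,t_0+3n]$, apply \eqref{eq:unroll} from the last flip of $i$ in $(t_0,t)$, or from $t_0$ if there is none. We get $\tilde z_{t,i}\le\beta^n\lambda+G+\rho<\lambda$. No weight flips in this interval, so $t_0+3n$ is calm by (C). The left side of \eqref{eq:drift} is therefore at most $\PE[2\lambda+D(0);D(0)>\rho]$. This is at most $\lambda/2$ by Lemma~\ref{lem:noise}.
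\end{proof}

List the flips $i_1,i_2,\dots$ of an excursion in time order, breaking ties by index. Its \emph{path} starts at the initial weights $u_0$ and continues by $u_j=u_{j-1}^{i_j}$. The path contains every point that the excursion occupies. Probabilities for an excursion from $u$ are always conditional on the history at its initial checkpoint. The key estimate says that each flip of a burst has its own cost.

\begin{lemma}\label{lem:upper}
Let $u_0,\dots,u_r$ be a hypercube path with flips $i_1,\dots,i_r$, where $r\le2d+1$. Put
\[
\bar\mu_1=\mu_{i_1}(u_0),\qquad \bar\mu_j=\max\big(0,\mu_{i_j}(u_0),\dots,\mu_{i_j}(u_{j-1})\big)\quad(j\ge2),
\]
and call $\sum_jc(\bar\mu_j)$ the \emph{cost} of the path. For an excursion from $u_0$,
\[
\PP(\text{its path begins with }u_0,\dots,u_r)\preceq\exp\Big(-\frac1\tau\sum_{j=1}^rc(\bar\mu_j)\Big).
\]
\end{lemma}

\begin{proof}
Let the excursion start at $t_0$, and set $M=\lceil\tau^{-2}\rceil$. The event $\kappa>M$ has probability at most $2^{1-M}$, which is negligible. Otherwise there are at most $(3nM)^r\preceq1$ choices for the flip times $t_1\le\dots\le t_r$. Fix one choice. On the corresponding event, $w_l$ and $\beta_l$ take known deterministic values for $t_0\le l<t_r$.

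Let $s_j$ be the largest of $t_0$, $t_j-n$, and the time of the previous flip of $i_j$ in the list, if there is one. The sets $\{i_j\}\times[s_j,t_j)$ are disjoint. Apply \eqref{eq:unroll} with $(i,s,t)=(i_j,s_j,t_j)$. We claim that its first two terms add up to at most $\bar\mu_j+2\rho$.

For $j=1$ there is no earlier flip, so they add up to $\bar\mu_1+\beta^{t-s}(z_{s,i}-\bar\mu_1)$. The claim follows from calmness if $s=t_0$, and from $2\lambda\beta^n\le\rho$ if $s=t-n$.

For $j\ge2$ we have $\bar\mu_j\ge0$, and $w_l\in\{u_0,\dots,u_{j-1}\}$ for $t_0\le l<t$. The second term is thus at most $(1-\beta^{t-s})\bar\mu_j$. The first is at most $\beta^{t-s}\bar\mu_j+2\rho$. Indeed, $z_{s,i}\le\bar\mu_j+2\rho$ if $s=t_0$; $z_{s,i}\le0$ after a flip; and $\beta^{t-s}\lambda\le\rho$ if $s=t-n$. This proves the claim.

Since $i_j$ flips at $t_j$, the noise term in \eqref{eq:unroll} is at least $x_j=\lambda-\bar\mu_j-2\rho\in(0,2\lambda)$. Define
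\[
k_{l,i_j}=2x_j\,b_{l,t_j}\,w_{s_j,i_j}\qquad(s_j\le l<t_j),
\]
using the deterministic values above, and let all other entries of $k$ be zero. Then $\|k_l\|_\infty\le4\lambda$, and at most $rn$ of the $k_l$ are nonzero. On our event $a\sum_l\langle k_l,\xi_l\rangle\ge2\sum_jx_j^2$. By disjointness,
\[
I(k)\le\frac{2a}{1-\beta^2}\sum_jx_j^2=\sum_jx_j^2+o(1).
\]
We conclude by \eqref{eq:chernoff} with $h=0$, because $x_j^2/(2\lambda)=c(\bar\mu_j)+o(1)$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\emptyset\ne S\subseteq[d]$. Suppose that $|S|=1$ or that the rule is constant. For an excursion from $u$,
\[
\PP(\text{it ends at }u^S)\succeq\exp\Big(-\frac1\tau\sum_{i\in S}c(\mu_i(u))\Big).
\]
\end{lemma}

\begin{proof}
Shift time so that the excursion starts at $0$. We bring the accumulators in $S$ just below the threshold and then push them across. Put $x_i=\lambda-\mu_i(u)-4\rho$ and $n'=\lceil10\rho/(\lambda a)\rceil<n$. Let $h_{l,i}=0$ for $i\notin S$, and for $i\in S$ let
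\[
u_ih_{l,i}=\begin{cases}(1+\beta)x_i\beta^{n-1-l},&0\le l<n,\\ 3\lambda,&n\le l<n+n',\\ 0,&n+n'\le l<3n.\end{cases}
\]
This is a control, and $I(h)\le\sum_{i\in S}(\lambda-\mu_i(u))^2+o(1)$. By Lemma~\ref{lem:noise}, it suffices to show that $D(h)\le\rho$ makes $3n$ a checkpoint with weights $u^S$.

A coordinate $i\notin S$ never flips in the block, since \eqref{eq:unroll} gives $\tilde z_{t,i}\le G+3\rho<\lambda$. For $i\in S$ and $t\le n$, as long as no weight has flipped before $t$,
\[
\big|\tilde z_{t,i}-\mu_i(u)-x_i\beta^{n-t}(1-\beta^{2t})\big|\le3\rho .
\]
Hence no weight flips up to time $n$, and $z_{n,i}\ge\lambda-8\rho$.

Suppose that some $i\in S$ has not flipped by time $n+n'$. Under either hypothesis of the lemma, $\beta_l=\beta$ until then. For $n\le l<n+n'$,
\[
z_{l+1,i}-z_{l,i}=a\big(3\lambda+\mu_i(w_l)-z_{l,i}\big)+au_i(\xi_{l,i}-h_{l,i})\ge a\lambda+au_i(\xi_{l,i}-h_{l,i}).
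\]
Summing gives $z_{n+n',i}\ge\lambda-8\rho+10\rho-\rho>\lambda$, which is impossible. So every $i\in S$ flips by time $n+n'$.

After this flip $w_{l,i}h_{l,i}\le0$, so \eqref{eq:unroll} gives $\tilde z_{t,i}\le G+\rho$ and there is no second flip. The weights equal $u^S$ from time $n+n'$ on, and (C) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

The weights do not form a Markov chain, so we work with expected counts. For a horizon $T$, put
\[
\nu(u)=\sum_{t<T}\PP(t\text{ is a checkpoint},\,w_t=u),\qquad O(u)=\sum_{t<T}\PP(w_t=u),
\]
and $\phi(u)=\nu(u)e^{f(u)/\tau}$. For $A\subset\Q$, let $J(A)$ be the expected number of excursions that start in $A$ before time $T$ and end outside $A$. Exits and entrances alternate, so
\begin{equation}\label{eq:balance}
J(A)\le J(\Q\setminus A)+1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: bursts give no shortcut.} We show that for $u\ne v$,
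\begin{equation}\label{eq:pass}
\PP(\text{the path of an excursion from }u\text{ contains }v)\preceq e^{-(\Phi(u,v)-f(u))/\tau}.
\end{equation}
By the symmetry of \eqref{eq:E}, two edges with a common endpoint have energies that differ by at most $c(-G)-c(G)=2G$. By \eqref{eq:threshold}, every term $c(\bar\mu_j)$ is at least $2G$. Along a path from $u_0=u$ we therefore have
\[
E(u_{j-1},u_j)\le f(u)+c(\bar\mu_1)+2G(j-1)\le f(u)+\sum_{l\le j}c(\bar\mu_l).
\]
So every path from $u$ to $v$ costs at least $\Phi(u,v)-f(u)$.

The first inequality, applied to a shortest path, also gives $\Phi(u,v)-f(u)\le c(G)+2Gd\le(2d+1)c(G)$. So every path of length $2d+1$ costs at least $\Phi(u,v)-f(u)$ as well. To get \eqref{eq:pass}, sum Lemma~\ref{lem:upper} over all paths of length $2d+1$ and over the shorter paths that end at $v$.

\emph{Step 2: comparison across cuts.} We show that for $u\ne v$,
\begin{equation}\label{eq:compare}
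\phi(u)\preceq\phi(v)+e^{\Phi(u,v)/\tau}.
\end{equation}
We may assume $\phi(u)>\phi(v)$. List the values of $\phi$ between these two as $\phi(u)=y_0>y_1>\dots>y_k=\phi(v)$, where $k<2^d$. For $j<k$, let $A_j=\{\phi\ge y_j\}$, and let $E_j$ be the least energy of an edge leaving $A_j$. Since $A_j$ separates $u$ from $v$, we have $E_j\le\Phi(u,v)$.

Lemma~\ref{lem:lower}, applied to an edge of energy $E_j$, gives $J(A_j)\succeq y_je^{-E_j/\tau}$. If $x\notin A_j$ and $x'\in A_j$, then $\phi(x)\le y_{j+1}$ and $\Phi(x,x')\ge E_j$. So \eqref{eq:pass} gives $J(\Q\setminus A_j)\preceq y_{j+1}e^{-E_j/\tau}$. By \eqref{eq:balance},
\[
y_j\preceq y_{j+1}+e^{\Phi(u,v)/\tau}.
\]
Chaining these inequalities proves \eqref{eq:compare}.

\emph{Step 3: from checkpoints to all times.} By Lemma~\ref{lem:return}, the first checkpoint comes after at most $9n$ steps on average, and each excursion has mean length at most $9n$. Let $M=\lceil\tau^{-2}\rceil$. The mean time that an excursion from $u\ne v$ spends at $v$ is at most
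\[
3nM\,\PP(\text{its path contains }v)+3n(M+2)2^{1-M}\preceq e^{-(\Phi(u,v)-f(u))/\tau}.
\]
Using \eqref{eq:compare} and $\Phi(u,v)\ge f(v)$, we obtain
\begin{equation}\label{eq:O}
\nu(v)\le O(v)\preceq1+\nu(v)+\sum_{u\ne v}\phi(u)e^{-\Phi(u,v)/\tau}\preceq1+\nu(v).
\end{equation}

The bound \eqref{eq:upper} is trivial if $f(v)=f_*$. Otherwise choose a minimizer $v_*$ with $\Phi(v,v_*)\le f(v)+H$. Since $\nu(v_*)\le T$, \eqref{eq:compare} gives
\[
\nu(v)\preceq Te^{-(f(v)-f_*)/\tau}+e^{H/\tau}.
\]
Together with \eqref{eq:O}, this proves \eqref{eq:upper}.

For \eqref{eq:lower}, sum \eqref{eq:O} over all points and apply \eqref{eq:compare}:
\[
T\preceq1+\max_u\nu(u)\preceq1+\nu(v)e^{(f(v)-f_*)/\tau}+\max_{u\ne v}e^{(\Phi(u,v)-f_*)/\tau}.
\]
Divide by $T$ and let $T\to\infty$.

\emph{Step 4: the exponent $H$.} Let $w_0=u$ attain the maximum that defines $H$, and put
\[
A=\{u\}\cup\{v\ne u:\Phi(u,v)<f(u)+H\}.
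\]
This set contains no global minimizer. Concatenating paths shows that $\Phi(v,x)\ge f(u)+H$ for $v\in A$ and $x\notin A$.

If $D(0)\le\rho$ in the first block, then no weight flips there, by \eqref{eq:unroll}. By (C) and Lemma~\ref{lem:noise}, with probability tending to one the weights stay at $u$ until the first checkpoint. A visit to a minimizer before $T$ then requires an excursion that starts in $A$ before $T$ and whose path leaves $A$. By \eqref{eq:pass} and \eqref{eq:compare}, the mean number of these is
\[
\preceq\sum_{v\in A}\phi(v)e^{-(f(u)+H)/\tau}\preceq Te^{-H/\tau}+\sum_{v\in A\setminus\{u\}}e^{-(f(u)+H-\Phi(u,v))/\tau}.
\]
For $T=\lceil e^{(H-\delta)/\tau}\rceil$, every term is exponentially small in $1/\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Choose $\delta>0$ with $(\Delta-\delta)/(H+\Delta)>\alpha$. By Lemma~\ref{lem:votes}, A.\ref{as:noise} holds with $\eps\le\eps_0$ for large $\sigma$. We have $\tau=(H+\Delta)/\log T$ and $f-f_*\le2Gd$. Summing \eqref{eq:upper} over the non-optimal points bounds the average error by $2^{d+2}Gd\,T^{-(\Delta-\delta)/(H+\Delta)}$.
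\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:gradient}]
Let $\mu_i(w)=w_i\partial_if(w)$ with the ordinary derivative. Lemmas~\ref{lem:votes} to~\ref{lem:lower} use no property of $\mu$ other than $|\mu_i|\le G$. The trapezoid rule is exact for linear functions, so $f(u)-f(u^i)=\mu_i(u)-\mu_i(u^i)$. Hence $E_0(u,u^i)=f(u)+\lambda/2-\mu_i(u)$ is symmetric. Adjacent edges still differ by at most $2G$, and
\[
0\le f(u)+c(\mu_i(u))-E_0(u,u^i)\le\omega:=G^2/(2\lambda).
\]
Step~1 therefore holds for $E_0$. Each cut in Step~2 loses a factor $e^{\omega/\tau}$, so \eqref{eq:compare} loses at most $e^{2^d\omega/\tau}$. The proof of \eqref{eq:upper} uses \eqref{eq:compare} twice.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

We place next to the minimizers a point at which every flip lowers the loss. A burst from this point jumps over a hill, and no burst helps on the way back.

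\begin{proof}
Replacing $G$ by $\min(G,\lambda/4)$, we may assume $4G\le\lambda<(3+2\sqrt2)G$. The lemmas apply, and $c(G)<2G$. Fix $\vartheta$ with
\[
\frac12<\vartheta<\frac{2G}{2G+c(G)},
\]
and put $p=\lceil\vartheta d\rceil$. The \emph{level} of $w$ is its number $k$ of entries equal to $-1$. Define
\[
f(w)=2G\cdot\begin{cases}1,&k=0,\\ k-1,&1\le k\le p,\\ 2p-1-k,&p\le k\le d.\end{cases}
\]
Every $\mu_i(w)$ equals $\pm G$. Let $\bar w=(-1,\dots,-1)$. For large $d$ we have $f_*=0$, $f(\bar w)\ge(2\vartheta-1)Gd$, and
\[
\Gamma:=2G(d-p-1)-(p-1)c(G)>0 .
\]
Fix $\eta$. Let $T\to\infty$ along a sequence on which $O(\bar w)/T$ tends to its lower limit and all ratios $\nu(u)/T$ converge. Let $\bar\nu_k\le1$ be the sum of these limits over level $k$. After division by $T$, the additive term in \eqref{eq:balance} disappears.

\emph{Going over the hill.} Suppose that each point of level $k$ has a move to level $l\ne k$ for which the sum in Lemma~\ref{lem:lower} equals $c'$. An excursion leaves level $l$ with probability $\preceq e^{-c(G)/\tau}$, by Lemma~\ref{lem:upper} with $r=1$. Balancing the entrances and exits of level $l$ gives
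\[
\bar\nu_k\preceq\bar\nu_l\,e^{(c'-c(G))/\tau}.
\]
Single downhill flips have $c'=c(G)$. The move from level $1$ to level $0$ has $c'=c(G)+2G$. A burst from level $0$ to level $p$ has $c'=p\,c(G)$. Hence, for $0\le k\le p$,
\begin{equation}\label{eq:over}
\bar\nu_k\preceq\bar\nu_1\preceq\bar\nu_0\,e^{2G/\tau}\preceq\bar\nu_p\,e^{(2G+(p-1)c(G))/\tau}.
\end{equation}

\emph{Coming back.} Let $p\le j<k$, and take a path from level $k$, stopped when it first reaches level $j$. At least $k-j$ coordinates that start at $-1$ are flipped. Until its first flip, each of them has gain $-G$ at every point of the path. This flip therefore costs at least $c(0)\ge2G$, and it costs $c(G)+2G$ if it is the first flip of the path. Any other first flip costs at least $c(G)$. So the path costs at least $c(G)+2G(k-j)$.

Every path of length $2d+1$ costs at least as much, because $c(G)\ge G$. By Lemma~\ref{lem:upper}, an excursion from level $k$ ends at a level at most $j$ with probability $\preceq e^{-(c(G)+2G(k-j))/\tau}$. By Lemma~\ref{lem:lower}, an excursion from level $j$ ends at level $j+1$ with probability $\succeq e^{-c(G)/\tau}$. Balancing across this cut gives $\bar\nu_j\preceq\sum_{k>j}\bar\nu_ke^{-2G(k-j)/\tau}$. By downward induction,
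\begin{equation}\label{eq:back}
\bar\nu_j\preceq e^{-2G(d-j)/\tau}\qquad(p\le j\le d).
\end{equation}

By \eqref{eq:over} and \eqref{eq:back}, $\bar\nu_k\preceq e^{-\min(\Gamma,2G)/\tau}$ for all $k<d$. Excursions have mean length at most $9n$, so those that start outside $\bar w$ fill a vanishing fraction of the time as $\eta\to0$. An excursion from $\bar w$ contains a flip with probability $\preceq e^{-c(G)/\tau}$. As in Step~3 above, its mean time outside $\bar w$ obeys the same bound. The fraction of time outside $\bar w$ therefore tends to zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

\begin{proof}
Let $c_0$ be the infimum over $k\ge1$ of the probability that a simple random walk reaches $k$ within $k^2$ steps. It is positive by the central limit theorem. Put
\begin{gather*}
\Theta=d(1+2\gamma G)+\log(1/\delta),\qquad L=\lceil7\gamma G+2\log(4d^3R\Theta/\delta)\rceil,\\
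\bar W=2R\Theta\,e^{3\gamma G/2}c_0^{-L}.
\end{gather*}
Let $K$ be the least positive multiple of $L$ with $K\ge\max(3\gamma B,\,9\gamma^2B^2\bar W^{1/2}/\delta)$. Set
\[
\sigma=K/\gamma,\qquad \eta=1/(K\sigma),\qquad N=K^2/L .
\]
Then $Kw_{t,i}m_{t,i}$ is a counter with steps $\pm1$, and weight $i$ flips when the counter reaches $K$.

\emph{Step 1: a reversible chain.} Let $p(x)$ be the probability that a walk with steps $\pm1$, of probabilities $e^{\pm x/\sigma}/(2\cosh(x/\sigma))$, reaches $K$ within $N$ steps. If $n_t$ counts the walks of length $t$ that first reach $K$ at time $t$, then
\[
p(x)=e^{\gamma x}\sum_{t\le N}n_t\,\big(2\cosh(x/\sigma)\big)^{-t},\qquad\text{so}\qquad p(x)=e^{2\gamma x}p(-x).
\]
Write $p_0=p(0)$. For $|x|\le G$ we have $\cosh(x/\sigma)^N\le e^{\gamma^2G^2/(2L)}\le e^{\gamma G/2}$. Thus
\[
p_0e^{-3\gamma G/2}\le p(x)\le p_0e^{\gamma G}.
\]
Hoeffding's maximal inequality gives $p_0\le e^{-L/2}$. Requiring $L$ successive rises of height $K/L$ gives $p_0\ge c_0^L$.

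Let $P$ be the chain that moves from $u$ to $u^i$ with probability $p(\mu_i(u))$ and otherwise stays at $u$. It is reversible for $\pi$, and it stays with probability at least $1/2$. The Glauber rates are at most one, so comparing Dirichlet forms shows that $P$ has spectral gap $s\ge p_0e^{-3\gamma G/2}/R$. After $W$ steps, such a chain is within $e^{-sW}/\min\pi$ of $\pi$ in total variation \citep[Section~12.2]{lp}. Since $\min\pi\ge2^{-d}e^{-2\gamma Gd}$, this is at most $\delta$ for
\[
W=\lceil R\Theta e^{3\gamma G/2}/p_0\rceil\le\bar W .
\]
We take $T=WN$, which satisfies the stated bound.

\emph{Step 2: ideal votes.} Consider the optimizer driven by conditionally independent votes, with $q_{t,i}/\sigma$ of mean $r_i=\tanh(\partial_if(w_t)/\sigma)$. Its weights at multiples of $N$ form a Markov chain $\tilde P$.

During a period that starts at $u$, generate the steps of the counters from independent uniform variables. With the same variables, run two more walks for each $i$, without resets: a \emph{frozen} walk of parameter $\mu_i(u)$ and an \emph{upper} walk of parameter $G$. The steps of the upper walk dominate those of the counter and of the frozen walk. Call the period \emph{bad} if two upper walks reach $K$, or if one reaches $2K$. This has probability at most $d^2p(G)^2$.

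If no frozen walk reaches $K$, no weight flips. If the frozen walk $i$ reaches $K$ and the period is not bad, then $i$ flips once and no other weight flips. Hence
\[
\tilde P(u,u)\ge P(u,u),\qquad \tilde P(u,u^i)\ge P(u,u^i)-d^2p(G)^2 .
\]
The two kernels differ by at most $d^3p(G)^2$ in total variation. After $W$ periods the difference is at most $2R\Theta d^3e^{7\gamma G/2}p_0\le\delta$.

\emph{Step 3: actual votes.} Since $\sigma\ge3B$, given $g_t$ the variables $q_{t,i}/\sigma$ are independent with means $g_{t,i}/\sigma$. Condition on $\F_t$, and let $g,g'$ be independent copies of $g_t$. The $\chi^2$ divergence of the actual vote from the ideal one satisfies
\[
1+\chi^2=\PE\prod_i(1+x_i),\qquad x_i=\frac{(g_i/\sigma-r_i)(g'_i/\sigma-r_i)}{1-r_i^2}.
\]
We have $\|r\|\le B/\sigma$, so $\sum_i|x_i|\le8B^2/\sigma^2\le1$. The terms of degree at least two in the product thus add up to at most $64B^4/\sigma^4$. Unbiasedness and $|x-\tanh x|\le|x|^3/3$ give $\sum_i\PE x_i\le B^6/\sigma^6$. So $\chi^2\le65B^4/\sigma^4$.

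The Kullback--Leibler divergence is convex and bounded by $\chi^2$. By its chain rule, the divergence between the two sequences of $T$ votes is at most
\[
65TB^4/\sigma^4\le65\bar W(\gamma B)^4/K^2\le\delta^2 .
\]
By Pinsker's inequality they differ by at most $\delta$ in total variation. Adding the three errors proves the first claim. The second follows from $f-f_*\le2Gd$ and from $\gamma(\PE_\pi f-f_*)\le-\sum_u\pi(u)\log\pi(u)\le d\log2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:freeze}}

\begin{proof}
Put $y_i=w_im_i<1$, and start from any state of the algorithm. In this proof, ``bounded below'' means bounded below by a positive constant that does not depend on this state.

With probability bounded below, all the next increments $\eta w_iq_i$ are at most $-1$. Then no weight flips and every $y_i$ becomes nonpositive. Until the next flip $\beta_t=1$, so the $y_i$ follow independent Gaussian random walks with drifts $\eta\mu_i(w)$. We extend these walks to all times.

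With probability bounded below, the walks with negative drift never reach $1$. If some walks have positive drift, one of them almost surely reaches $1$. Before that time and given the past, these walks cross at the next step independently, with probabilities $p_i\le\bar p<1$. Here $\bar p$ is the largest probability of a nonnegative increment. The probability that exactly one crosses is at least $(1-\bar p)^d\sum_ip_i$, hence at least $(1-\bar p)^d$ times the probability that some walk crosses. Summing over time, the first crossing involves a single walk with probability at least $(1-\bar p)^d$.

So there is $p_*>0$ such that, from any state, the following holds with probability at least $p_*$. If $w$ is a local minimizer, no weight ever flips again. Otherwise, the next change is a single flip that lowers $f$. The loss can decrease fewer than $2^d$ times in a row. After every change there is thus probability at least $p_*^{2^d}$ that fewer than $2^d$ changes remain. The number of changes is therefore almost surely finite. By the law of large numbers, no drift at the limit is positive.

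Finally, any given local minimizer is reached at time $1$ with positive probability. It is then kept forever with probability at least $p_*$.
\end{proof}

\section{Conclusion}

The bound \eqref{eq:upper} has two terms. One is the Gibbs weight at temperature $\eta\sigma^2/2$, and the other measures the time needed to leave the deepest trap. Both exponents are exact, and for a non-optimal point both terms can be made to vanish. An error floor is therefore not a necessary price for Boolean weights. Under the constant rule, in the limit of small learning rates, it is absent for every loss satisfying A.\ref{as:G} if and only if $(1-\beta)/\eta\ge(3+2\sqrt2)G$.

These results do not make problem \eqref{eq:problem} easy. Theorem~\ref{thm:main} concerns a slow regime in which noise triggers every flip, and the constants $\eps_0$ and $\eta_0$ given by our proof are exponentially small in $d$. Theorem~\ref{thm:poly} gives polynomial time when Glauber dynamics mixes rapidly, $\gamma G=O(\log d)$ and $\gamma B$ is polynomial in $d$. We leave open the biased signals obtained by backpropagation through threshold activations.

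\begin{thebibliography}{99}
\small
\bibitem[Azizian et~al.(2024)]{azizian} W.~Azizian, F.~Iutzeler, J.~Malick and P.~Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. \emph{ICML}, 2024.
\bibitem[Ceperley and Dewing(1999)]{cd} D.~M. Ceperley and M.~Dewing. The penalty method for random walks with uncertain energies. \emph{J. Chem. Phys.} 110, 1999.
\bibitem[Courbariaux et~al.(2015)]{bc} M.~Courbariaux, Y.~Bengio and J.-P. David. BinaryConnect: Training deep neural networks with binary weights during propagations. \emph{NeurIPS}, 2015.
\bibitem[Eamaz(2026)]{eamaz} A.~Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.
\bibitem[Freidlin and Wentzell(2012)]{fw} M.~I. Freidlin and A.~D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, 3rd edition, 2012.
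\bibitem[Gelfand and Mitter(1989)]{gm} S.~B. Gelfand and S.~K. Mitter. Simulated annealing with noisy or imprecise energy measurements. \emph{J. Optim. Theory Appl.} 62, 1989.
\bibitem[Hajek(1988)]{hajek} B.~Hajek. Cooling schedules for optimal annealing. \emph{Math. Oper. Res.} 13, 1988.
\bibitem[Helwegen et~al.(2019)]{bop} K.~Helwegen, J.~Widdicombe, L.~Geiger, Z.~Liu, K.-T. Cheng and R.~Nusselder. Latent weights do not exist: Rethinking binarized neural network optimization. \emph{NeurIPS}, 2019.
\bibitem[Jeong et~al.(2025)]{jeong} H.~Jeong, J.~Xin and P.~Yin. Beyond discreteness: Sample complexity analysis of straight-through estimator for 1-bit quantization. arXiv:2505.18113.
\bibitem[Leconte(2024)]{leconte} L.~Leconte. Boolean Logic as an Error feedback mechanism. arXiv preprint, January 2024.
\bibitem[Levin and Peres(2017)]{lp} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. AMS, 2nd edition, 2017.
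\bibitem[Li et~al.(2017)]{li} H.~Li, S.~De, Z.~Xu, C.~Studer, H.~Samet and T.~Goldstein. Training quantized nets: A deeper understanding. \emph{NeurIPS}, 2017.
\bibitem[Marcus(1956)]{marcus} R.~A. Marcus. On the theory of oxidation-reduction reactions involving electron transfer. I. \emph{J. Chem. Phys.} 24, 1956.
\bibitem[Nguyen(2023)]{nguyen} V.~M. Nguyen. Boolean variation and Boolean logic backpropagation. arXiv preprint, 2023.
\bibitem[Nguyen et~al.(2024)]{bold} V.~M. Nguyen, C.~Ocampo, A.~Askri, L.~Leconte and B.-H. Tran. BOLD: Boolean logic deep learning. \emph{NeurIPS}, 2024. arXiv:2405.16339.
\bibitem[Petrovici et~al.(2016)]{petrovici} M.~A. Petrovici, J.~Bill, I.~Bytschok, J.~Schemmel and K.~Meier. Stochastic inference with spiking neurons in the high-conductance state. \emph{Phys. Rev. E} 94, 2016.
\bibitem[Safaryan and Richt\'arik(2021)]{sr} M.~Safaryan and P.~Richt\'arik. Stochastic sign descent methods: New algorithms and better theory. \emph{ICML}, 2021.
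\bibitem[Tran(2026)]{tran} B.-H. Tran. Navigating the Boolean hypercube: Sharpness-aware minimization directly in discrete loss landscapes. arXiv:2611.36343.
\bibitem[Wald(1947)]{wald} A.~Wald. \emph{Sequential Analysis}. Wiley, 1947.
\end{thebibliography}

\end{document}
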